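\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[compress]{cite}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\av}{av}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\Ob}{\mathbf{O}}
\newcommand{\Ja}{\overline{J}}
\newcommand{\Jh}{\underline{J}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\ii}{\mathrm{i}}

\title{Hiding in a Dense Crowd: The Exact Asymptotic Privacy-Utility Trade-off for Sensor Identities in State Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

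\begin{abstract}
A linear Gaussian system is estimated from $N$ reports per unit time, each from a sensor drawn independently from a finite pool. The information supplied per unit time is held fixed. The published estimates must hide the sensor identities from an adversary who knows the true state. For nondegenerate noises and a jointly detectable pool, the optimal trade-off between mean-square error and mutual information leakage is determined as $N\to\infty$, over all causal randomized estimators. At any error $D$ above the non-private optimum, the least leakage per report is $(\mathcal{L}(D)+o(1))/N^3$, where $\mathcal{L}(D)$ is the value of an infinite-dimensional convex program. This value is positive exactly when $D$ is below the Kalman--Bucy error for the harmonic mean of the sensors' information matrices. Above that threshold, the leakage is exponentially small. As the excess $\eta$ over the non-private error tends to zero, $\mathcal{L}$ is asymptotic to $\kappa^2\ln^2(1/\eta)/(8\pi^2\eta)$, with $\kappa$ in closed form.
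\end{abstract}

\section{Introduction}
Crowd sensing replaces a few fixed instruments by a stream of reports from phones and vehicles~\cite{ganti}. Each report is shaped by the quality and location of its device, so a published estimate carries a trace of who contributed and when. Farokhi~\cite{farokhi} made this concern precise for a linear Gaussian system observed by one random sensor per step. Leakage is the mutual information rate between the sensor sequence and the estimates, given the true state. That paper bounds from above the leakage of a Luenberger observer with additive noise. Two questions remain. What is the least leakage that \emph{any} estimator can achieve at a given error? How much protection does a report receive from the many others around it?

Most work on private estimation protects the values of signals or inputs. This holds for differentially private filtering~\cite{leny,wengRDP} and for information-theoretic designs~\cite{nekouei,weng,liu}. In~\cite{weng}, for instance, the private process drives the plant, and the optimal estimator is described by a Bellman equation whose dimension grows with time. The one-shot problem of hiding which source supplied an observation is Kolchinsky's redundancy bottleneck~\cite{kol24}, whose zero-leakage point was recently found for Gaussian sources~\cite{kol26}. Crowds and oversampling are known to amplify differential privacy~\cite{shuffle,koga}. These results do not give the optimal leakage of a sensor sequence or its dependence on the reporting rate.

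We answer both questions in the limit where the reporting rate $N$ is large compared with the speed of the plant and the information per unit time is fixed. The noise covariances must be positive definite, and the pool must be jointly detectable. The plant may be unstable, and sensors may differ both in what they measure and in how well. The estimator may be nonlinear and randomized and may keep private memory. There are three results.
\begin{itemize}
\item At any error $D$ above the non-private optimum, $N^3$ times the optimal leakage per report converges to the value $\mathcal L(D)$ of a convex program. Thus even the \emph{total} leakage of all $N$ reports in a unit of time vanishes, at an arbitrarily small fixed loss of accuracy.
\item The trade-off has a phase transition. The leakage is of order $N^{-3}$ between the Kalman--Bucy errors for the arithmetic and the harmonic mean of the sensors' information matrices. It is exponentially small beyond the latter.
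\item Near the non-private optimum, we find the leading term of $\mathcal L$, including its constant.
\end{itemize}

The optimal estimators weight the reports so that the random imbalance between sensors telescopes. This idea, and the cubic law it produces, come from first-order sigma-delta modulation~\cite{gray}. The telescoping term is a corrector in the sense of stochastic homogenization~\cite{pv}, and the frequency-domain design is related to that of~\cite{leny}. The main work is the matching lower bound for arbitrary estimators. It combines the Donsker--Varadhan inequality with the score identity behind the Bayesian Cram\'er--Rao bound~\cite{vantrees}.

Section~\ref{sec:problem} sets up the model, and Section~\ref{sec:results} states the theorems. Section~\ref{sec:num} evaluates them on two examples, and Section~\ref{sec:conc} lists what remains open. All proofs are in the appendices.

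\subsection{Notation}
We use $|\cdot|$ for the Frobenius norm, $\preceq$ for the semidefinite order, $^*$ for the conjugate transpose, and $x[a:b]$ for $(x[a],\dots,x[b])$. For random $f$, put $\|f\|_r=(\E|f|^r)^{1/r}$ and $\|f\|=\|f\|_2$. A \emph{kernel} depends also on a time $t\in\mathbb{R}$. For kernels, $\langle f,g\rangle=\int\E\tr(f^\top g)\,dt$, $\|f\|^2=\langle f,f\rangle$, and $\tilde f(\omega)=\int f(t)e^{-\ii\omega t}dt$. Information is in nats. The letter $c$ denotes positive constants that may change from line to line.

\section{Problem Formulation}\label{sec:problem}
Fix $A\in\mathbb{R}^{n\times n}$ and sensors $i=1,\dots,m$. For a reporting rate $N$, put $h=1/N$ and $F=e^{hA}$. The state and the reports obey
\begin{equation}\label{eq:model}
\x[k+1]=F\x[k]+\w[k],\qquad \y[k]=C_{\s[k]}\x[k]+V_{\s[k]}^{1/2}\vv[k],\qquad k\ge0 .
\end{equation}

\begin{assumption}\label{as:1}
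The vectors $\x[0]\sim\mathcal N(0,X_0)$, $\w[k]\sim\mathcal N(0,hW)$, and $\vv[k]\sim\mathcal N(0,I/h)$ are independent, with $W\succ0$ and $V_i\succ0$ for all $i$.
\end{assumption}

\begin{assumption}\label{as:2}
The identities $\s[k]$ are i.i.d., independent of the vectors above, and $\mathbb{P}\{\s[k]=i\}=p_i>0$.
\end{assumption}

All sensors have the same output dimension $q$, which can be arranged by padding $C_i$ with zero rows. The scaling keeps the information per unit time fixed. Multiplying $\x$ and $\y$ by $\sqrt h$ gives an equivalent description: fixed sensors with noise covariances $V_i$ observe a slow plant with process noise covariance $h^2W$. The two-room example of~\cite{farokhi} has this form with $N=100$ and $W=I$.

The information matrix of sensor $i$ is $J_i=C_i^\top V_i^{-1}C_i$. The arithmetic mean $\Ja$ and the harmonic mean $\Jh$ (a parallel sum~\cite{duffin}) are given by
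\begin{equation}\label{eq:means}
\Ja=\sum_ip_iJ_i,\qquad a^\top\Jh a=\min\Big\{\sum_ip_ia_i^\top J_ia_i:\ \sum_ip_ia_i=a\Big\}.
\end{equation}
When all $J_i$ are invertible, $\Jh=(\sum_ip_iJ_i^{-1})^{-1}$.

\begin{assumption}\label{as:3}
The pair $(A,\Ja)$ is detectable, and the $J_i$ are not all equal.
\end{assumption}

If the $J_i$ were equal, perfect privacy would cost nothing. After whitening the reports, we may and do take $V_i=I$.

An \emph{estimator} is any sequence $\hat\x[k]$ of measurable functions of $\y[0:k]$, $\s[0:k]$, and independent private randomness. With $\e[k]=\x[k]-\hat\x[k]$, its error and leakage are, following~\cite{farokhi},
\[
\mathfrak P=\limsup_{T\to\infty}\frac1T\sum_{k<T}\E|\e[k]|^2,\qquad
\mathfrak I=\limsup_{T\to\infty}\frac1TI(\s[0:T-1];\hat\x[0:T-1]\,|\,\x[0:T-1]).
\]
A positive definite weight on the error can be absorbed by a change of coordinates.

\begin{definition}[Optimal Leakage]
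$\mathfrak I_N^\star(D)$ is the infimum of $\mathfrak I$ over all estimators with $\mathfrak P\le D$. It is $\infty$ if there is none.
\end{definition}

The thresholds below are Kalman--Bucy errors. For $J\succeq0$, let
\begin{equation}\label{eq:LQ}
\D(J)=\inf\Big\{\int_0^\infty\big(|\psi W^{1/2}|^2+|K|^2\big)dt:\ \dot\psi=\psi A-KJ^{1/2},\ \psi(0)=I\Big\}.
\end{equation}
We use the following standard facts~\cite{ks}. If $(A,J)$ is detectable, then $\D(J)=\tr P_J$, where $P_J\succ0$ solves $AP_J+P_JA^\top+W=P_JJP_J$ and $A-P_JJ$ is Hurwitz. Otherwise $\D(J)=\infty$. In both cases, the trace of the solution of the Riccati differential equation started at zero increases to $\D(J)$. We write $P=P_{\Ja}$ and $A_c=A-P\Ja$.

\section{Results}\label{sec:results}
We first describe the limiting program. Extend $\s$ to a two-sided i.i.d. sequence. For a function $f$ of $\s$, let $f[k]$ be its value on the sequence shifted so that $\s[k]$ sits at the origin. Put $\nabla f=f-f[-1]$, whose adjoint is $\nabla^*f=f-f[1]$, and write $C=C_{\s[0]}$.

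\begin{definition}[Rule]
A \emph{rule} is a pair $(\gamma,u)$ of square-integrable, possibly complex, matrix functions of $\s$ such that $\E u=0$ and
\begin{equation}\label{eq:rule}
\gamma C=G+\nabla u,\qquad G=\E\{\gamma C\}.
\end{equation}
We call $\gamma$ the weight, $u$ the carry, and $G$ the gain.
\end{definition}

If report $k$ receives the weight $\gamma[k]$, the part of the weighted signal that depends on the identities is $\sum_k\nabla u[k]\x[k]$. After summation by parts, this involves only the small increments of $\x$. A smooth average of $N$ reports then has a fingerprint of size $1/N$ in noise of size one. This suggests a leakage of order $N^{-2}$ per unit time, or $N^{-3}$ per report.

\begin{definition}[Design]
A \emph{design} consists of a real $n\times q$ kernel $\gamma$, with $\|\gamma\|<\infty$ and $\gamma(t)=0$ for $t<0$, and of measurable $\tilde u(\omega)$ and deterministic $R(\omega)=\overline{R(-\omega)}\succ0$. For almost every $\omega$, we require that $(\tilde\gamma(\omega),\tilde u(\omega))$ be a rule and that $R\succeq\E\{\tilde\gamma\tilde\gamma^*\}$. Let $G(t)=\E\{\gamma(t)C\}$, and let $\psi$ solve
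\begin{equation}\label{eq:psi}
\dot\psi=\psi A-G\quad(t>0),\qquad\psi(0)=I,
\end{equation}
with $\psi=0$ for $t<0$. The error and leakage of the design are
\[
\mathcal P=\|\psi W^{1/2}\|^2+\frac1{2\pi}\int\tr R\,d\omega,\qquad
\mathcal I=\frac1{4\pi}\int\E\tr(R^{-1}\tilde uW\tilde u^*)\,d\omega .
\]
Finally, $\mathcal L(D)=\inf\{\mathcal I:\mathcal P\le D\}$.
\end{definition}

Here $\gamma(t)$ weights a report of age $t$, and $R$ is the spectrum of all the noise in the estimate. The program does not involve $N$. It is convex, because $\psi$ is affine in $\gamma$ and $(R,X)\mapsto\tr(X^*R^{-1}X)$ is jointly convex.

\begin{theorem}[Exact Trade-off]\label{thm:main}
Under Assumptions~\ref{as:1}--\ref{as:3}, for every $D>\D(\Ja)$,
\[
\lim_{N\to\infty}N^3\,\mathfrak I_N^\star(D)=\mathcal L(D)<\infty .
\]
The limit is the same if one allows only estimators that, given $\s$, are linear in the reports plus Gaussian noise.
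\end{theorem}
\begin{proof}
Appendix~\ref{app:ach} gives the upper bound and Appendix~\ref{app:conv} the lower bound.
\end{proof}

The next theorem locates the range in which the cubic law is the true order.

\begin{theorem}[Phases]\label{thm:phases}
Let Assumptions~\ref{as:1}--\ref{as:3} hold and fix $D$. There are $c_1,c_2>0$ such that the following hold for all large $N$.
\begin{enumerate}
\item[(i)] If $D<\D(\Ja)$, no estimator has $\mathfrak P\le D$.
\item[(ii)] If $\D(\Ja)<D<\D(\Jh)$, then $\mathcal L(D)>0$.
\item[(iii)] If $D>\D(\Jh)$, then $\mathfrak I_N^\star(D)\le e^{-c_1N}$.
\item[(iv)] If $D<\max_i\D(J_i)$, then $\mathfrak I_N^\star(D)\ge e^{-c_2N}$.
\item[(v)] If $D>\D(J)$ for some $J$ with $0\preceq J\preceq J_i$ for all $i$, then $\mathfrak I_N^\star(D)=0$.
\end{enumerate}
\end{theorem}
\begin{proof}
The five parts are proved in Appendix~\ref{app:phases}.
\end{proof}

Parts (i) and (v) are routine and complete the picture. Suppose the pool has a least informative sensor, as it does when $n=1$. Then, as $D$ passes the errors for the arithmetic mean, the harmonic mean, and the minimum of the $J_i$, the optimal leakage becomes $\Theta(N^{-3})$, then $e^{-\Theta(N)}$, then zero.

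An operator will usually want to lose very little accuracy, and there the program can be solved to leading order. Factor $\Ja=B^\top B$ with $B$ of full row rank, and define $Y_i$ by $J_i=B^\top(I+Y_i)B$. Put
\begin{equation}\label{eq:kappa}
\Pi_1=(BP^2B^\top)^{1/2},\qquad\Pi_2=(BWB^\top)^{1/2},\qquad\kappa=\sum_ip_i\tr(Y_i\Pi_1Y_i\Pi_2).
\end{equation}
The number $\kappa$ measures the heterogeneity of the pool and is positive by Assumption~\ref{as:3}.

\begin{theorem}[Price of Near-Optimal Accuracy]\label{thm:sharp}
Under Assumptions~\ref{as:1}--\ref{as:3}, as $\eta\downarrow0$,
\[
\mathcal L\big(\D(\Ja)+\eta\big)=(1+o(1))\,\frac{\kappa^2}{8\pi^2}\,\frac{\ln^2(1/\eta)}{\eta}.
\]
\end{theorem}
\begin{proof}
The proof, in Appendix~\ref{app:sharp}, does not use Theorems~\ref{thm:main} and~\ref{thm:phases}.
\end{proof}

In particular, the range in Theorem~\ref{thm:phases}(ii) is never empty. When Theorems~\ref{thm:main} and~\ref{thm:sharp} are combined, the limit in $N$ is taken first.

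\section{Numerical Illustration}\label{sec:num}
Take a scalar random walk, with $A=0$ and $W=1$. Let two equally likely sensors observe it directly, with the noise levels $V_1=10^{-1}$ and $V_2=10^{-2}$ used in~\cite{farokhi}. Then $\D(J)=J^{-1/2}$, $\Ja=55$, $\Jh=200/11$, and $\min_iJ_i=10$. The theorems give the following, with rounded thresholds.
\begin{center}
\begin{tabular}{c|cccc}
error $D$ & below $0.135$ & $0.135$ to $0.235$ & $0.235$ to $0.316$ & above $0.316$\\\hline
optimal leakage & infeasible & $\sim\mathcal L(D)/N^3$ & $e^{-\Theta(N)}$ & $0$
\end{tabular}
\end{center}
Here $\kappa=(9/11)^2\sqrt{55}$, so the constant in Theorem~\ref{thm:sharp} is about $0.312$. Perfect privacy more than doubles the error, whereas leakage of order $N^{-3}$ costs arbitrarily little. For comparison, run the observer of~\cite{farokhi} with gain $hL$ and added noise variance $h\Xi$, for fixed $L>0$ and $\Xi\ge0$. The adversary recovers the noise entering each step, whose variance is $h(L^2V_{\s[k]}+\Xi)$. The leakage per report is then a positive constant, independent of $N$.

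To model location privacy, let $n\ge2$, $A=0$, and $W=I$. Let sensor $i$ read coordinate $i$, with $V_i=1$ and $p_i=1/n$. Then $\D(\Ja)=n^{3/2}$ and $\kappa^2=n(n-1)^2$. Since $\Jh=0$, we have $\D(\Jh)=\infty$, and the leakage is of order $N^{-3}$ at every fixed $D>n^{3/2}$.

\section{Conclusions and Future Work}\label{sec:conc}
For linear Gaussian systems with nondegenerate noise and a dense crowd, we found the optimal privacy-utility trade-off for sensor identities over all causal estimators. Three ingredients achieve it: telescoping weights, equalization of the noise covariance, and added Gaussian noise with a shaped spectrum. We have not determined the rate of convergence in $N$, the best exponent in the exponential phase, or the threshold for perfect privacy when no sensor is least informative. Singular process noise and nonlinear plants are also not covered.

\appendices

\section{Auxiliary Facts on Rules}\label{app:rules}
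Call a function $f$ of $\s$ \emph{local} if it depends on finitely many coordinates. Call it \emph{regular} if $\|f-\E\{f|\s[-l:l]\}\|_r$ decays exponentially in $l$ for every $r<\infty$. For centered regular $f$ and constants $a_k$,
\begin{equation}\label{eq:MZ}
\Big\|\sum_ka_kf[k]\Big\|_r\le c\Big(\sum_k|a_k|^2\Big)^{1/2}.
\end{equation}
To see this, telescope in $l$, split each term into $2l+1$ sums of independent variables, and apply the Marcinkiewicz--Zygmund inequality.

By ergodicity, a centered $u$ with $\nabla u=0$ vanishes. Hence the weight determines the carry. Multiplying~\eqref{eq:rule} by vectors in $\ker\Ja$ shows that the rows of a carry lie in the row space of $\Ja$.

We will repair approximate rules by postponing any missing weight until the required sensor next reports. Let the rows of $\rho$ lie in the row space of $\Ja$. Then $\rho=\sum_i\rho_iC_i$, where $\rho_i=p_i\rho\Ja^{\dagger}C_i^\top$ and $\dagger$ is the pseudoinverse. Define
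\[
b_i=\sum_{j\ge0}\rho_i[-j]\,1\{i\notin\s[-j:0]\},\qquad
\mathcal T_1\rho=\sum_i1\{\s[0]=i\}(\rho_i+b_i[-1]),\qquad
\mathcal T_2\rho=\sum_ib_iC_i .
\]
Since $b_i=1\{\s[0]\ne i\}(\rho_i+b_i[-1])$, we have $(\mathcal T_1\rho)C=\rho-\nabla\mathcal T_2\rho$. Therefore, for constant $G$,
\begin{equation}\label{eq:repair}
\gamma'C+\rho=G+\nabla u'\quad\Longrightarrow\quad(\gamma'+\mathcal T_1\rho,\ u'-\mathcal T_2\rho)\text{ is a rule with gain }G,
\end{equation}
once the carry is centered. By the triangle and H\"older inequalities,
\begin{equation}\label{eq:repairbound}
\|\mathcal T_1\rho\|_r+\|\mathcal T_2\rho\|_r\le c\sum_i\sum_{j\ge0}\big\|\rho\,1\{i\notin\s[0:j-1]\}\big\|_r\le c\|\rho\|_{2r}.
\end{equation}
If $\rho$ is local, then $\mathcal T_1\rho$ and $\mathcal T_2\rho$ are regular.

\begin{lemma}\label{lem:rules}
(a) Regular rules are dense in $L^2$ among all rules.

(b) For each $\sigma>0$ there is a regular rule $(\gamma^\circ,u^\circ)$ with gain $\Ja$ and $\|\gamma^\circ-C^\top\|_4\le\sigma$.

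(c) A design with $\mathcal P,\mathcal I<\infty$ has $\int\|\tilde u(\omega)\|d\omega\le c\sqrt{\mathcal P\mathcal I}$. The inverse transform $u(t)$ is real, is continuous in $L^2$, and vanishes for $t\le0$. Moreover, $(\gamma(t),u(t))$ is a rule for almost every $t$.
\end{lemma}
\begin{proof}
(a) Let $\E_j$ be the conditional expectation given $\s[j-M+1:j]$, and put $(\gamma',u')=M^{-1}\sum_{j=0}^{M-1}\E_j(\gamma,u)$. This pair is local and tends to $(\gamma,u)$ as $M\to\infty$. Each window contains the origin, so the premise of~\eqref{eq:repair} holds with $\rho=M^{-1}(\E_{M-1}-\E_{-1})(u[-1])$. The variables $|M\rho|^2$ are uniformly integrable. Hence $\|M\rho\,1\{i\notin\s[0:j-1]\}\|\le\varepsilon_j$ for all $M$, with $\varepsilon_j\to0$. For $j>M$, independence improves this bound to $\varepsilon_M(1-p_i)^{(j-M)/2}$. So the middle term of~\eqref{eq:repairbound}, with $r=2$, tends to zero.

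(b) Let $X=C^\top C-\Ja$ and $\rho=-M^{-1}\sum_{j=0}^{M-1}X[-j]$. Then $X+\rho=\nabla u'$ for a local $u'$, and $\|\rho\|_8\to0$. Apply~\eqref{eq:repair} with $\gamma'=C^\top$.

(c) We have $\|\tilde u\|^2\le c\tr R\cdot\E\tr(R^{-1}\tilde uW\tilde u^*)$, so the bound follows from Cauchy--Schwarz. Fourier inversion gives $\nabla u(t)=\gamma(t)C-G(t)$. Uniqueness of the carry gives the rest.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}: Upper Bound}\label{app:ach}
By Theorem~\ref{thm:sharp}, the convex nonincreasing function $\mathcal L$ is finite, hence continuous, on $(\D(\Ja),\infty)$. So it suffices to fix a design with $\mathcal P<D$ and $\mathcal I<\infty$ and to prove $\limsup N^3\mathfrak I_N^\star(D)\le\mathcal I$. Fix small $\Delta,\sigma>0$ and one rule $(\gamma^\circ,u^\circ)$ from Lemma~\ref{lem:rules}(b).

\emph{Step 1: Smoothing.}
Let $\chi(t)=(1-|t|/t_0)_+$. Multiplication by $\chi$ convolves Fourier transforms with a Fej\'er kernel, which is a probability density. Let $R_\chi$ be $R$ convolved with that kernel. By Jensen's inequality, $R_\chi\succeq\E\{\widetilde{\chi\gamma}\,\widetilde{\chi\gamma}^*\}$, and the leakage integral of $(\chi u,R_\chi)$ is at most $\mathcal I$. Also $\int\tr R_\chi=\int\tr R$.

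Call $(\gamma_1,u_1)$ \emph{smooth} if it is a finite sum of regular rules multiplied on the left by matrices in $C_c^\infty((0,\infty))$. We claim that, for every $\varepsilon>0$, there are $t_0$ and a smooth pair, with solution $\psi_1$ of~\eqref{eq:psi}, such that
\begin{equation}\label{eq:approx}
\|(\gamma_1,u_1,\psi_1)-\chi\cdot(\gamma,u,\psi)\|\le\varepsilon .
\end{equation}
Solve $\dot\delta=\delta A_c-\dot\chi\psi$ with $\delta(0)=0$, so that $\|\delta\|=O(1/t_0)$. The square-integrable pair $\chi\cdot(\gamma,u)+\delta P(\gamma^\circ,u^\circ)$ has the solution $\chi\psi+\delta$. Choose $t_1$ so large that this solution is small at $t_1$ and all tails beyond $t_1$ are small. On $(0,t_1)$, approximate the pair by a smooth one using Lemma~\ref{lem:rules}(a), finely enough that the solution changes uniformly little. On $(t_1,t_1+1)$, use $K(t)(\gamma^\circ,u^\circ)$ with a small $K\in C_c^\infty$ to remove the non-decaying modes of the solution. Detectability of $(A,\Ja)$ makes this possible. This proves~\eqref{eq:approx}.

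\emph{Step 2: Sampling.}
For a function $X$ of $\omega$, let $X^\Delta(\vartheta)=\Delta^{-1}\sum_{j\in\mathbb Z}X((\vartheta+2\pi j)/\Delta)$ for $|\vartheta|\le\pi$. For a kernel $f$, let $S_f=(\E\tilde f\tilde f^*)^\Delta$. This is the spectral density of the covariance sequence $\int\E\{f(t+j\Delta)f(t)^\top\}dt$. Put
\[
R_1=(1+\sigma)R_\chi^\Delta+(1+\sigma^{-1})S_{\gamma_1-\chi\gamma}+\sigma I\ \succeq\ S_{\gamma_1}+\sigma I .
\]
Here we used $S_{f+g}\preceq(1+\sigma)S_f+(1+\sigma^{-1})S_g$. Apply the same inequality to $u_1=\chi u+(u_1-\chi u)$, and note that $R_\chi^\Delta$ dominates each of its summands. For $\varepsilon$ small enough, we obtain
\begin{equation}\label{eq:sampled}
\|\psi_1W^{1/2}\|^2+\frac1{2\pi}\int_{-\pi}^{\pi}\tr R_1\le\mathcal P+c\sigma,\qquad
\frac1{4\pi\Delta}\int_{-\pi}^{\pi}\tr\big(R_1^{-1}S_{u_1W^{1/2}}\big)\le\mathcal I+\sigma ,
\end{equation}
with $c$ independent of $\Delta$ and $\sigma$. From now on, $\gamma,u,G,\psi$ refer to the smooth pair.

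\emph{Step 3: The estimator.}
The estimator privately runs
\[
\check\x[k+1]=F\check\x[k]+hPC_{\s[k]}^\top(\y[k]-C_{\s[k]}\check\x[k]),\qquad\check\x[0]=0.
\]
Let $\mathcal V[k]$ be the square of a quadratic Lyapunov function for $A_c$, evaluated at $\x[k]-\check\x[k]$. Since $\s[k]$ is independent of this error, $\E\mathcal V[k+1]\le(1-ch)\E\mathcal V[k]+O(h)$. So $\|\x[k]-\check\x[k]\|_4$ is bounded uniformly in $k$ and in large $N$.

Let $l=\lceil N^{1/4}\rceil$, $\gamma'(t)=\E\{\gamma(t)|\s[-l:l]\}$, and $k_j=j\lfloor\Delta N\rfloor$. At $k=k_j$, compute
\begin{align*}
\z_j&=h\sum_d\gamma'(dh)[k-d]\,\y[k-d]-E_j\check\x[k]+\boldsymbol\xi_j,\\
E_j&=h\sum_d(\gamma'(dh)C)[k-d]\,F^{-d}-\int G(t)e^{-At}dt,
\end{align*}
where the noise $\boldsymbol\xi_j$ is specified in Step 4. Publish $\hat\x[k]=F^{k-k_j}\z_j$ for $k_j\le k<k_{j+1}$, and publish zero until all the indices involved are nonnegative. The estimator is causal for large $N$, because $\gamma$ vanishes near $t=0$.

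By~\eqref{eq:rule} and summation by parts,
\begin{equation}\label{eq:parts}
h\sum_d(\gamma'(dh)C)[k-d]\,\x[k-d]=h\sum_dG(dh)\x[k-d]-h\mathbf f_j+\sum_dM_d\x[k-d],
\end{equation}
where
\[
\mathbf f_j=\sum_du(dh-h)[k-d]\,\w[k-d],\qquad
M_d=h\big\{u(dh)-u(dh-h)F+(\gamma'-\gamma)(dh)C\big\}[k-d].
\]
Up to a superpolynomially small term, $M_d$ is $h^2$ times a bounded combination of finitely many centered regular functions. By~\eqref{eq:MZ}, every partial sum $\sum_{d\ge d_0}M_dF^{-d}$ is $O(h^{3/2})$ in $L^4$.

The same summation by parts on a noise-free trajectory gives $E_j=E^0+\sum_dM_dF^{-d}$, where $E^0=h\sum_dG(dh)F^{-d}-\int Ge^{-At}dt$. The trapezoidal rule gives $E^0=O(h^2)$. Now insert
\begin{equation}\label{eq:back}
\x[k-d]=F^{-d}\Big(\x[k]-\sum_{d_0=1}^dF^{d_0-1}\w[k-d_0]\Big)
\end{equation}
into the last sum of~\eqref{eq:parts}. That sum becomes $(E_j-E^0)\x[k]$ plus a term that is $O(h^{3/2})$ in $L^2$. Since also $\|E_j(\x[k]-\check\x[k])\|=O(h^{3/2})$, we get, uniformly in $j$,
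\begin{equation}\label{eq:decomp}
\z_j=\mathbf m_j-h\mathbf f_j+\boldsymbol\nu_j+\boldsymbol\xi_j+O_{L^2}(h^{3/2}).
\end{equation}
Here $\mathbf m_j=h\sum_dG(dh)\x[k-d]-E^0\x[k]$ depends on $\x$ alone, and $\boldsymbol\nu_j=h\sum_d\gamma'(dh)[k-d]\vv[k-d]$.

\emph{Step 4: Equalizing the noise.}
The noises $\vv[k]$ in the cell $k_{j-1}-l<k\le k_j-l$ contribute only to $\boldsymbol\nu_j,\dots,\boldsymbol\nu_{j+j_0-1}$, with $j_0$ independent of $N$. Given $\s$, the stacked contributions are Gaussian and independent across cells. Their covariance $\Sigma_j$ is known at time $k_j$. It is $h$ times a sum of $O(N)$ terms that are $2l$-dependent and have bounded moments. So $\|\Sigma_j-\E\Sigma_j\|_r=O(\sqrt{lh})$ for every $r$. Hence
\[
\Sigma_j\preceq\Sigma:=\E\Sigma_j+\sigma I/(2j_0)
\]
outside an event of superpolynomially small probability.

When this inequality holds, add to the stack a fresh Gaussian vector with covariance $\Sigma-\Sigma_j$. When it fails, add one with covariance $\Sigma$, and count the measurement noise of the cell in the remainder of~\eqref{eq:decomp}. The resulting noise is stationary, Gaussian, and independent of $(\x,\s)$. Its spectral density is a trigonometric polynomial of bounded degree that tends to $S_\gamma+\sigma I/2$. For large $N$, we can therefore add an independent stationary Gaussian sequence that raises the density to exactly $R_1$. Call the total $\mathbf n_j$. Finally, add independent white noise $\mathbf n_j'\sim\mathcal N(0,\sigma I)$. These three additions make up $\boldsymbol\xi_j$, and
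\[
\z_j-\mathbf m_j=(\mathbf n_j-h\mathbf f_j)+(\mathbf n_j'+\rr_j),\qquad\|\rr_j\|=O(h^{3/2}).
\]

\emph{Step 5: Leakage and error.}
Consider $j_1$ consecutive releases, and let $\mathsf T(R_1)$ be the block Toeplitz covariance of $\mathbf n$. The leakage is at most the expected divergence of the law of $(\mathbf n-h\mathbf f,\mathbf n'+\rr)$, given $(\x,\s)$, from the law of $(\mathbf n,\mathbf n')$. The vector $\mathbf f$ is a function of $(\x,\s)$, and $\mathbf n'$ is independent of everything else. By the chain rule and convexity of divergence, the leakage is at most
\[
\frac{h^2}2\E\{\mathbf f^\top\mathsf T(R_1)^{-1}\mathbf f\}+\frac{\E|\rr|^2}{2\sigma}.
\]
A Schur complement gives $\mathsf T(R_1)^{-1}\preceq\mathsf T(R_1^{-1})$. The sequence $\mathbf f_j$ is stationary, with boundedly many nonzero covariances, and these tend to the covariances of $S_{uW^{1/2}}$. Divide by $j_1\lfloor\Delta N\rfloor$ and let $j_1\to\infty$. By~\eqref{eq:sampled}, $N^3\mathfrak I\le\mathcal I+\sigma+o(1)$.

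For the error, put $\Psi=I-\int Ge^{-At}dt$. By~\eqref{eq:back},
\[
\x[k]-\mathbf m_j=\Psi\x[k]+\sum_{d_0\ge1}\Big(h\sum_{d\ge d_0}G(dh)F^{-d}\Big)F^{d_0-1}\w[k-d_0].
\]
Also $\psi(t)=(\Psi+\int_t^\infty G(t')e^{-At'}dt')e^{At}$, and $\Psi e^{At}$ decays exponentially. So the steady-state value of $\E|\x[k_j]-\mathbf m_j|^2$ tends to $\|\psi W^{1/2}\|^2$. By~\eqref{eq:sampled}, the steady-state error at release times is at most $\mathcal P+c\sigma+o(1)$. Prediction between releases adds $O(\Delta)$. Thus $\mathfrak P\le D$ for small $\Delta,\sigma$ and large $N$. Let $\sigma\to0$. \qed

\section{Proof of Theorem~\ref{thm:main}: Lower Bound}\label{app:conv}
Let $L=\liminf N^3\mathfrak I_N^\star(D)$, which is finite by Appendix~\ref{app:ach}. We extract a design from nearly optimal estimators. Write $\Ob=(\x[0:T-1],\hat\x[0:T-1])$, and recall that $\s$ is independent of $\x$. Along a subsequence of $N$, choose estimators and horizons $T\ge N^3$ with
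\[
\frac1T\sum_{k<T}\E|\e[k]|^2\le D+o(1),\qquad\frac{N^3}TI(\s[0:T-1];\Ob)\le L+o(1).
\]
All limits below are along a fixed free ultrafilter on this subsequence. Reset $\e[k]=0$ for $k\notin[N^2,T-N^2]$, and write $\av(X)=T^{-1}\sum_k\E X[k]$.

\emph{Step 1: Limit objects.}
Let $\rr[k]$ be $\e[k]$ minus its $L^2$ projection on the linear span of the entries of $\w[0:T-2]$. Let $\rr'[k]=\rr[k]1\{|\rr[k]|\le N^{5/4}\}$. Both are functions of $\Ob$.

A \emph{test kernel} is a finite sum of local matrix functions times functions in $C_c^\infty(\mathbb R)$. For test kernels $a$ and $b$, put
\[
\mathbf V_a[k]=h\sum_ja((k-j)h)[j]\,\vv[j],\qquad\mathbf Z_b[k]=\sum_jb((k-j)h)[j]\,W^{-1}\w[j].
\]
These have bounded moments of all orders. Their mean squares tend to $\|a\|^2$ and $\|bW^{-1/2}\|^2$. Define
\[
\gamma_N(a)=-\av(\e^\top\mathbf V_a),\qquad\psi_N(b)=\av(\e^\top\mathbf Z_b).
\]
The projection $\e-\rr$ is orthogonal to $\mathbf V_a$, and to $\mathbf Z_b$ when $b$ is centered. The residual $\rr$ is orthogonal to $\mathbf Z_b$ when $b$ is deterministic. If $\mathbf Z$ has bounded moments of all orders, splitting at $|\mathbf Z|=N^{1/8}$ gives
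\begin{equation}\label{eq:trunc}
\av(|\rr-\rr'||\mathbf Z|)\le N^{1/8-5/4}\av(|\rr|^2)+o(1/N)=o(1/N).
\end{equation}

By the Riesz theorem, $\lim\gamma_N(a)=\langle\gamma,a\rangle$ for a square-integrable kernel $\gamma$. Likewise, $\lim\psi_N(b)=\langle\psi,b\rangle$ for deterministic $b$, with $\psi$ deterministic and $\|\psi W^{1/2}\|^2\le\lim\av(|\e-\rr|^2)$. Causality makes both kernels vanish for $t<0$.

By Herglotz's theorem, $\av(\rr'[\cdot+d]\,\rr'^\top)=\int e^{\ii\omega dh}\mathsf R_N(d\omega)$ for a positive semidefinite measure $\mathsf R_N$ on $[-\pi N,\pi N]$. Let $\mathsf R$ be its vague limit. By Pythagoras,
\begin{equation}\label{eq:energy}
\|\psi W^{1/2}\|^2+\tr\mathsf R(\mathbb R)\le D .
\end{equation}
For a matrix $\varphi\in C_c^\infty(\mathbb R)$ with $n$ rows, put $\alpha[j]=h\sum_k\varphi((k-j)h)^\top\rr'[k]$. By Poisson summation, $h\sum_d\varphi(dh)e^{-\ii\omega dh}-\tilde\varphi(\omega)\to0$ uniformly on $|\omega|\le\pi N$. Together with Young's convolution inequality, this gives
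\begin{equation}\label{eq:alpha}
\av(\alpha\alpha^\top)\to\int\tilde\varphi^*\mathsf R(d\omega)\tilde\varphi,\qquad
\av(|\alpha[\cdot+d]-\alpha|^2)\le c(dh)^2,\qquad|\alpha|\le cN^{5/4}.
\end{equation}

Take a column $\varphi$ and a row test kernel $a$. By~\eqref{eq:trunc} and a Riemann sum, $\gamma_N(\varphi*a)=-\av(\alpha\mathbf V_a)+o(1)$. Hence $\langle\gamma,\varphi*a\rangle^2\le\|a\|^2\int\tilde\varphi^*\mathsf R(d\omega)\tilde\varphi$. Take the supremum over $a$ and use the density of the $\tilde\varphi$ among conjugate-symmetric continuous functions vanishing at infinity. This yields
\begin{equation}\label{eq:bessel}
\mathsf R(d\omega)\succeq\E\{\tilde\gamma\tilde\gamma^*\}\,d\omega/2\pi .
\end{equation}

\emph{Step 2: The privacy constraint.}
We show that every centered $n\times n$ test kernel $b$ satisfies
\begin{equation}\label{eq:key}
U(b):=\lim N\psi_N(b)\le L+\tfrac12\|b\|_{\mathsf R}^2,\qquad\|b\|_{\mathsf R}^2:=\int\E\tr\big(W^{-1}\tilde b^*\mathsf R(d\omega)\tilde b\big).
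\end{equation}
Write $b=\varphi(t)\beta$, where $\beta$ is a centered matrix function of $\s[-l:l]$ and $l$ is fixed. Let $\mathbf g[j]=N^{1/2}W^{-1}\w[j]$ and
\[
S=h^{3/2}\sum_j\alpha[j]^\top\beta[j]\mathbf g[j]=h^2\sum_k\rr'[k]^\top\mathbf Z_b[k].
\]
By~\eqref{eq:trunc}, $N^3T^{-1}\E S=N\psi_N(b)+o(1)$. Since $\alpha$ is polynomially bounded, this stays true when we replace $\mathbf g[j]$ by $\mathbf g[j]1\{|\mathbf g[j]|\le\ln N\}$, as we now do.

Let $\beta_i[j]=\E\{\beta[j]\,|\,\s[k],k\le i\}-\E\{\beta[j]\,|\,\s[k],k<i\}$, which vanishes unless $|i-j|\le l$. Then $S=\sum_iS_i$, where
\[
S_i=h^{3/2}\sum_j\alpha[j]^\top\beta_i[j]\mathbf g[j]
\]
is a function of $(\Ob,\s[0:i])$. Let $\E_i'$ average over the argument $\s[i]$ with law $p$, keeping $\Ob$ and $\s[0:i-1]$ fixed. We have $\E_i'S_i=0$ and $|S_i|\le cN^{-1/4}\ln N$. So $\ln\E_i'e^{S_i}\le(\frac12+o(1))\E_i'S_i^2$.

The Donsker--Varadhan inequality states that $\E_\mu f\le\mathrm{KL}(\mu\|p)+\ln\E_pe^f$. Apply it with $\mu$ the law of $\s[i]$ given $(\Ob,\s[0:i-1])$. Because $\s$ is i.i.d., the expected divergences sum to the mutual information, and
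\begin{equation}\label{eq:DV}
\E S\le I(\s[0:T-1];\Ob)+(\tfrac12+o(1))\sum_i\E\,\E_i'S_i^2 .
\end{equation}
By~\eqref{eq:alpha}, we may replace $\alpha[j]$ by $\alpha[i]$ in the last sum:
\[
\frac{N^3}T\sum_i\E\,\E_i'S_i^2=\av(\alpha^\top X\alpha)+o(1),\qquad
X[i]=\E_i'\Big\{\Big(\sum_j\beta_i[j]\mathbf g[j]\Big)\Big(\sum_j\beta_i[j]\mathbf g[j]\Big)^{\!\top}\Big\}.
\]
The sequence $X$ depends only on $(\s,\w)$. It is stationary, finitely dependent, and $O(\ln^2N)$. By orthogonality of martingale differences, its mean tends to $\E\{\beta W^{-1}\beta^\top\}$.

The sequences $X$ and $\alpha$ may be dependent, but $\alpha$ varies slowly. By~\eqref{eq:alpha}, replacing $X$ by its moving average over $\lfloor\sqrt N\rfloor$ indices changes $\av(\alpha^\top X\alpha)$ by $O(N^{-1/2}\ln^2N)$. By Hoeffding's inequality, that average is within $N^{-1/8}$ of its mean outside an event of superpolynomially small probability. This event contributes $o(1)$, as $\alpha$ is polynomially bounded. Hence $\av(\alpha^\top X\alpha)\to\|b\|_{\mathsf R}^2$, and~\eqref{eq:DV} gives~\eqref{eq:key}.

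Applying~\eqref{eq:key} to all real multiples of $b$ shows that $U$ is finite and
\begin{equation}\label{eq:U}
|U(b)|\le\sqrt{2L}\,\|b\|_{\mathsf R}.
\end{equation}
In particular, $\psi_N(b)\to\langle\psi,\E b\rangle$ for every test kernel $b$.

\emph{Step 3: The estimator sees the state only through the reports.}
For $j\ge1$, let
\[
\boldsymbol\zeta[j]=NW^{-1}\w[j-1]-NF^\top W^{-1}\w[j]-hC_{\s[j]}^\top\vv[j].
\]
Direct calculation gives $\E\{\x[k]\boldsymbol\zeta[j]^\top|\s\}=1\{k=j\}I$ and $\E\{\y[k]\boldsymbol\zeta[j]^\top|\s\}=0$ for all $k$. Given $\s$, these variables are jointly Gaussian, so $\boldsymbol\zeta[j]$ is independent of all the reports. Hence $\E\{\e[k]\boldsymbol\zeta[j]^\top|\s\}=1\{k=j\}I$ for $k\in[N^2,T-N^2]$, whatever the estimator.

For an $n\times n$ test kernel $\phi$, we have $\sum_j\phi((k-j)h)[j]\boldsymbol\zeta[j]=N\mathbf Z_{b_N}[k]-\mathbf V_{\phi C^\top}[k]$, where
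\[
b_N(t)=\phi(t-h)[1]-\phi(t)F^\top=-\nabla^*\phi-h(\dot\phi[1]+\phi A^\top)+O(h^2).
\]
Multiply by $\e[k]^\top$, average, and pass to the limit:
\begin{equation}\label{eq:balance}
-U(\nabla^*\phi)-\langle\psi,\E\{\dot\phi+\phi A^\top\}\rangle+\langle\gamma C,\phi\rangle=\E\tr\phi(0).
\end{equation}
For deterministic $\phi$, this is the weak form of~\eqref{eq:psi}, with $G=\E\{\gamma C\}$. For centered $\phi$, it reads $\langle\gamma C-G,\phi\rangle=U(\nabla^*\phi)$.

\emph{Step 4: The design.}
Add $\sigma(1+\omega^2)^{-1}I\,d\omega/2\pi$ to $\mathsf R$. This preserves~\eqref{eq:bessel} and~\eqref{eq:U} and adds $n\sigma/2$ to the bound in~\eqref{eq:energy}. Let $R\,d\omega/2\pi$ be the absolutely continuous part of $\mathsf R$, so that $R\succ0$. By~\eqref{eq:U} and the Riesz theorem, there is a centered $H(\omega)$ with
\[
U(b)=\int\E\tr\big(W^{-1}\tilde b^*\mathsf R(d\omega)H\big),\qquad\int\E\tr\big(W^{-1}H^*\mathsf R(d\omega)H\big)\le2L .
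\]
Put $\tilde u=RHW^{-1}$. In the centered case of~\eqref{eq:balance}, take $\phi=\varphi(t)\beta$ with an arbitrary scalar $\varphi\in C_c^\infty(\mathbb R)$. The two sides then define the same measure in $\omega$. Comparing absolutely continuous parts gives $\E\tr(\beta^\top(\tilde\gamma C-\tilde G))=\E\tr(\beta^\top\nabla\tilde u)$ for almost every $\omega$. Countably many $\beta$ span the centered local functions, so $(\tilde\gamma,\tilde u)$ is a rule almost everywhere.

We have constructed a design with $\mathcal P\le D+n\sigma/2$ and $\mathcal I=\frac1{4\pi}\int\E\tr(W^{-1}H^*RH)\,d\omega\le L$. Let $\sigma\to0$. Continuity of $\mathcal L$ gives $\mathcal L(D)\le L$. \qed

\section{Proof of Theorem~\ref{thm:phases}}\label{app:phases}
Consider first a single sensor with information matrix $J$. As $N\to\infty$, its Riccati recursion converges on bounded time intervals to the Riccati differential equation. Its steady-state Kalman error tends to $\D(J)$: the lower bound follows from this convergence, and the upper bound from the observer with gain $hP_JJ^{1/2}$.

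A minimizer in~\eqref{eq:means} can be chosen linear in $a$, say $a_i=Q_ia$. Feasibility and stationarity give
\begin{equation}\label{eq:Q}
\sum_ip_iQ_i=I,\qquad J_iQ_i=\Jh=\sum_jp_jQ_j^\top J_jQ_j\quad\text{for all }i.
\end{equation}

(i) The posterior covariance of $\x[0:k]$ is a matrix-convex function of $(J_{\s[0]},\dots,J_{\s[k]})$, because matrix inversion is convex. By Jensen's inequality, every estimator has at least the Kalman error of a single sensor with information matrix $\Ja$.

(ii) Take a design with $\mathcal P\le D$ and $\mathcal I<\infty$. By Lemma~\ref{lem:rules}(c), $\sup_t\|u(t)\|\le c\sqrt{\mathcal I}$. Multiply~\eqref{eq:rule} by $Q_{\s[0]}$ and take expectations to get $G(t)=\E\{\gamma(t)CQ_{\s[0]}\}+O(\sqrt{\mathcal I})$. By~\eqref{eq:Q} and Bessel's inequality, this expectation equals $K(t)\Jh^{1/2}$ with $|K(t)|^2\le\E|\gamma(t)|^2$. Therefore
\[
\dot\psi=\psi A-K\Jh^{1/2}+O(\sqrt{\mathcal I}),\qquad\|\psi W^{1/2}\|^2+\|K\|^2\le D .
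\]
If $\mathcal L(D)=0$, choose such designs with $\mathcal I\to0$ and $K$ weakly convergent. Then $\psi$ converges pointwise. The limit is feasible in~\eqref{eq:LQ} and, by lower semicontinuity, has cost at most $D$. Hence $\D(\Jh)\le D$.

(iii) Let $k_j=j\lfloor\Delta N\rfloor$. By~\eqref{eq:Q},
\[
\bar\y_j:=h\sum_{k_j\le k<k_{j+1}}Q_{\s[k]}^\top C_{\s[k]}^\top\y[k]=h\sum_{k_j\le k<k_{j+1}}\Jh\x[k]+\boldsymbol\nu_j .
\]
Given $\s$, the noise $\boldsymbol\nu_j$ is Gaussian with covariance $h\sum_kQ_{\s[k]}^\top J_{\s[k]}Q_{\s[k]}$. By Hoeffding's inequality, this is at most $\Delta(\Jh+\sigma I)$ except with probability $\varepsilon\le e^{-cN}$. Outside that event, add Gaussian noise to reach equality. The pairs (identities in cell $j$, resulting noise) are i.i.d. and independent of $\x$. Condition on whether the exceptional event occurs. Each cell then leaks at most the binary entropy of $\varepsilon$ plus $\varepsilon\Delta N\ln m$, which is exponentially small.

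Feed the equalized $\bar\y_j$ to the observer
\[
\z_{j+1}=F^{k_1}\z_j+P_{\Jh}\Big(\bar\y_j-h\sum_{0\le d<k_1}\Jh F^d\z_j\Big),
\]
and publish $F^{k-k_j}\z_j$ for $k_j\le k<k_{j+1}$. Up to $O(\Delta^2+h)$, the error recursion has matrix $I+\Delta(A-P_{\Jh}\Jh)$ and input covariance $\Delta(W+P_{\Jh}(\Jh+\sigma I)P_{\Jh})$. Its stationary covariance tends to $P_{\Jh}$ as $N\to\infty$ and then $\Delta,\sigma\to0$. Fix $\Delta$ and $\sigma$ small enough.

(iv) Let $D<\D(J_i)$, and let $X(t)$ solve the Riccati differential equation for $J_i$ with $X(0)=0$. Choose $t,M,\sigma>0$ such that $\E\min(|\mathbf g|^2,M)>D+\sigma$ for $\mathbf g\sim\mathcal N(0,X(t))$. Let $d=\lceil tN\rceil$, and let $\mathcal A_k$ be the event that all of $\s[k-d+1:k]$ equal $i$.

On $\mathcal A_k$, given $\s$, $\y[0:k]$, and $\x[k-d]$, the state $\x[k]$ is Gaussian with covariance $X(t)+o(1)$. By Anderson's inequality~\cite{anderson}, a centered Gaussian law gives a ball the most mass when the ball is centered. So $f_k=\min(|\e[k]|^2,M)$ satisfies $\E\{f_k|\mathcal A_k\}\ge D+\sigma$ for large $N$. With $\Ob$ as in Appendix~\ref{app:conv}, Pinsker's inequality gives
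\[
I(\s[k-d+1:k];\Ob)\ge2p_i^dM^{-2}(D+\sigma-\E f_k)_+^2,\qquad d\le k<T .
\]
Disjoint blocks of $\s$ are independent, so the left sides sum to at most $d\,I(\s[0:T-1];\Ob)$. If $\mathfrak P\le D$, Jensen's inequality yields $\mathfrak I\ge2p_i^d\sigma^2/(dM^2)$.

(v) This is the classical comparison of Gaussian experiments~\cite{ht}. Write $J^{1/2}=U_iC_i$ with $U_iU_i^\top\preceq I$. Multiply a report of sensor $i$ by $U_i$ and add noise with covariance $(I-U_iU_i^\top)/h$. The result is $J^{1/2}\x[k]$ plus noise independent of $(\x,\s)$. Its Kalman filter leaks nothing. \qed

\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}
Put $\Lambda=\ln(1/\eta)$ and $\tau=2\pi\eta/(\kappa\Lambda)$. The claimed value is then $\eta/(2\tau^2)=\kappa\Lambda/(4\pi\tau)$, and $\ln(1/\tau)\sim\Lambda$. For a design with finite error, let $\delta=\gamma-\psi PC^\top$. Differentiating $\tr(\psi P\psi^\top)$ and using the Riccati equation gives
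\begin{equation}\label{eq:square}
\mathcal P-\D(\Ja)=\|\delta\|^2+\frac1{2\pi}\int\tr\big(R-\E\{\tilde\gamma\tilde\gamma^*\}\big)d\omega .
\end{equation}
Let $B_+=WB^\top\Pi_2^{-2}$, $\bar C=CB_+$, and $Y=Y_{\s[0]}$. Then
\[
BB_+=I,\quad C=\bar CB,\quad\bar C^\top\bar C=I+Y,\quad\E Y=0,\quad B_+^\top W^{-1}B_+=\Pi_2^{-2}.
\]
Outer products of eigenvectors of $\Pi_1$ and $\Pi_2$ form an orthonormal basis of matrices $E_\iota$, with $\Pi_1E_\iota=a_\iota E_\iota$ and $E_\iota\Pi_2=b_\iota E_\iota$. Write $Y=\sum_\iota Y^\iota E_\iota$ and $\lambda_\iota=b_\iota/a_\iota$. Then $\kappa=\sum_\iota a_\iota b_\iota\E(Y^\iota)^2$.

Given frequency responses $\theta_\iota(\nu)$ on $|\nu|\le\pi$, filter each white sequence $Y^\iota[k]$ by $\theta_\iota$. Let $\theta\cdot Y$ be the matrix whose coordinates are the outputs at time $0$. The operator $\nabla$ multiplies $\theta$ by $1-e^{-\ii\nu}$. For integers $j,j'$,
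\begin{equation}\label{eq:filter}
\|\Pi_1^{j}(\theta\cdot Y)\Pi_2^{j'}\|^2=\sum_\iota a_\iota^{2j}b_\iota^{2j'}\E(Y^\iota)^2\int|\theta_\iota|^2\frac{d\nu}{2\pi}.
\end{equation}
By~\eqref{eq:MZ}, $\|\theta\cdot Y\|_8\le c\|\theta\cdot Y\|$. Apart from the term containing $Y[0]$, the matrix $\theta\cdot Y$ is independent of $\bar C$. Hence
\begin{equation}\label{eq:decouple}
\|\Pi_1(\theta\cdot Y)\bar C^\top\|\le\|\Pi_1(\theta\cdot Y)\|+c\max_\iota\int|\theta_\iota|\,d\nu .
\end{equation}

\emph{Lower bound.}
Take a design with $\mathcal P\le\D(\Ja)+\eta$ and $\mathcal I<\infty$, and let $\psi_0(t)=e^{A_ct}$ for $t\ge0$. By~\eqref{eq:square}, $\|\delta\|^2\le\eta$. Since $\dot\psi=\psi A_c-\E\{\delta C\}$, the difference $\psi-\psi_0$ is $O(\sqrt\eta)$ both uniformly and in $L^2$. So $\|\gamma-\psi_0PC^\top\|^2=O(\eta)$, and~\eqref{eq:square} gives
\begin{equation}\label{eq:Rupper}
R\preceq(1+\Lambda^{-1/2})\tilde\psi_0P\Ja P\tilde\psi_0^*+R',\qquad R'\succeq0,\quad\int\tr R'=O(\eta\Lambda^{1/2}).
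\end{equation}
For $t\ge0$, define
\[
\theta_\iota(t,\nu)=\frac{\tau\lambda_\iota}{|\nu|}e^{-|\nu|t/(\tau\lambda_\iota)}1\{\tau\Lambda\le|\nu|\le1/\Lambda\},\qquad
\Phi=PB^\top(\theta\cdot Y)B_+^\top,\qquad\phi=-\dot\Phi-A_c^\top\Phi ,
\]
and let these vanish for $t<0$. Since $\phi$ is centered, pairing it with~\eqref{eq:rule} gives
\begin{equation}\label{eq:pair}
\langle\psi PB^\top YB,\phi\rangle=-\langle\delta,\phi C^\top\rangle+\langle u,\nabla^*\phi\rangle .
\end{equation}
We estimate the three terms in turn.

We have $\psi_0^\top\phi=-\frac d{dt}(\psi_0^\top\Phi)$. With $\psi_0$ in place of $\psi$, the left side is therefore
\[
\E\tr\big(Y\Pi_1^2(\theta(0)\cdot Y)\big)=\frac{\kappa\tau}\pi\ln\frac1{\tau\Lambda^2}\sim2\eta .
\]
The replacement costs at most $O(\sqrt\eta)\max_\iota\iint(|\dot\theta_\iota|+|\theta_\iota|)\,d\nu\,dt=O(\eta^{3/2})$.

Next, $|\theta_\iota|\le c|\dot\theta_\iota|/\Lambda$, so the term $A_c^\top\Phi$ is negligible in $\|\phi C^\top\|$. The frequency band has length $O(1/\Lambda)$, so the last term of~\eqref{eq:decouple} is negligible by Cauchy--Schwarz. By~\eqref{eq:filter}, $\|\phi C^\top\|^2\le(1+o(1))\kappa\tau\Lambda/(2\pi)$. Thus $|\langle\delta,\phi C^\top\rangle|\le(1+o(1))\eta$.

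Finally, $\tilde\phi=\Phi(0)+(\ii\omega I-A_c)^*\tilde\Phi$. By Lemma~\ref{lem:rules}(c), $\int\tilde u\,d\omega=2\pi u(0)=0$, so the constant $\Phi(0)$ drops out of the last term of~\eqref{eq:pair}. Put $Z=(\ii\omega I-A_c)^*\nabla^*\tilde\Phi$. Cauchy--Schwarz gives
\[
\langle u,\nabla^*\phi\rangle^2\le2\mathcal I\int\E\tr(W^{-1}Z^*RZ)\frac{d\omega}{2\pi}.
\]
Insert~\eqref{eq:Rupper}. Since $\tilde\psi_0^*Z=\nabla^*\tilde\Phi$, its first term contributes
\[
(1+o(1))\|\Pi_1^2\,\nabla^*(\theta\cdot Y)\,\Pi_2^{-1}\|^2\sim\frac{\kappa\tau^3\Lambda}{2\pi}=\tau^2\eta .
\]
On the band, $|\nu|(1+|\omega|)|\tilde\theta_\iota|\le c\tau$. So $\sup_\omega\|Z(\omega)\|^2=O(\tau^2/\Lambda)$, and $R'$ contributes $o(\tau^2\eta)$.

Now~\eqref{eq:pair} yields $2\eta\le(1+o(1))(\eta+\tau\sqrt{2\mathcal I\eta})$, uniformly over designs. That is, $\mathcal I\ge(1-o(1))\eta/(2\tau^2)$.

\emph{Upper bound.}
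Fix $\sigma\in(0,1)$. Below, $O(\cdot)$ may depend on $\sigma$, but $c$ does not. Multiply the rule of Lemma~\ref{lem:rules}(b) on the left by $B_+^\top$. This gives a regular rule $(g^\circ,\upsilon^\circ)$ with gain $B$ and $\|g^\circ-\bar C^\top\|_4\le c\sigma$. For $\operatorname{Re}z\ge0$, let
\[
\theta_\iota=\frac{|\nu|}{|\nu|+(1+z)\tau\lambda_\iota},\qquad f=(\theta-1)\cdot Y,\qquad\upsilon_1=\frac\theta{1-e^{-\ii\nu}}\cdot Y,
\]
so that $Y+f=\nabla\upsilon_1$. With $\rho=(\nabla f)\upsilon^\circ[-1]$, we have
\[
(\bar C^\top+fg^\circ)C+\rho=B+\nabla(\upsilon_1B+f\upsilon^\circ).
\]
By~\eqref{eq:repair}, we obtain a rule $(g,\upsilon)$ with gain $B$. It is bounded and analytic in $z$, and real for real $z$.

Let $z=\ii\omega$ and $\varsigma=\tau|1+z|$. The denominator of $\theta_\iota$ has squared modulus at least $\nu^2+\varsigma^2\lambda_\iota^2$. So~\eqref{eq:filter} gives
\[
\|\Pi_1f\|^2\le\frac{\kappa\varsigma}2,\qquad\|\nabla f\|=O(\varsigma),\qquad\|\upsilon_1\Pi_2\|^2\le\frac\kappa{2\varsigma}+O(1),
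\]
and also $\int|1-\theta_\iota|\,d\nu=O(\varsigma^{3/4})$. Combine these with~\eqref{eq:repairbound}, \eqref{eq:decouple}, and H\"older's inequality. For $|\omega|\le1/\tau$,
\begin{equation}\label{eq:gbounds}
\|\Pi_1(g-\bar C^\top)\|^2\le(1+c\sigma)\frac{\kappa\varsigma}2+O(\varsigma^{3/2}),\qquad
\|\upsilon W^{1/2}\|^2\le(1+\sigma)\frac\kappa{2\varsigma}+O(1).
\end{equation}
For $|\omega|>1/\tau$, both norms are $O(1)$.

Now define
\[
\mu(z)=1-\frac{\det(zI-A)}{(z+1/\tau)^n},\qquad K(z)=\mu(z)(zI-A_c)^{-1}PB^\top,
\]
and take
\[
(\tilde\gamma,\tilde u)=K\,(g,\upsilon),\qquad R=\E\{\tilde\gamma\tilde\gamma^*\}+\frac I{\omega^2+\tau^{-2}} .
\]
By the Paley--Wiener theorem, $\gamma$ is causal, so this is a design. We have $|\mu|\le1+O(\varsigma)$ for $|\omega|\le1/\tau$, and $|\mu|=O(1/\varsigma)$ otherwise. The solution of~\eqref{eq:psi} has the transform
\[
\mu(zI-A_c)^{-1}+(1-\mu)(zI-A)^{-1}.
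\]
The second term equals $\operatorname{adj}(zI-A)/(z+1/\tau)^n$. It is stable and has squared $L^2$ norm $O(\tau)$. Hence $\tilde\delta$ equals $K(g-\bar C^\top)$ up to a term of squared norm $O(\tau)$.

Note that $|PB^\top X|=|\Pi_1X|$, and that $(zI-A_c)^{-1}$ has operator norm at most $|1+z|^{-1}+O(|1+z|^{-2})$. By~\eqref{eq:square} and~\eqref{eq:gbounds},
\[
\mathcal P-\D(\Ja)\le(1+c\sigma)\frac{\kappa\tau}{4\pi}\int_{|\omega|\le1/\tau}\frac{d\omega}{|1+\ii\omega|}+O(\tau)\le(1+c\sigma+o(1))\eta .
\]

Since $\E\{g\bar C\}=\E\{\bar C^\top\bar C\}=I$, we have $\E\{gg^*\}\succeq I$, and so $R\succeq KK^*$. The leakage integrand is therefore at most $\|\upsilon W^{1/2}\|^2$. For $|\omega|>1/\tau$, the term added to $R$ makes the integrand $O(|\mu|^2)$. Thus
\[
\mathcal I\le(1+\sigma)\frac\kappa{8\pi\tau}\int_{|\omega|\le1/\tau}\frac{d\omega}{|1+\ii\omega|}+O(1/\tau)\le(1+\sigma+o(1))\frac{\kappa\Lambda}{4\pi\tau}.
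\]
Apply this construction with $\eta/(1+2c\sigma)$ in place of $\eta$, and let $\sigma\to0$. \qed

\end{document}
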